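# A Sharp Oracle Inequality for Quadratic Functionals

Claude

*Autonomous unpublished manuscript*

We study adaptive estimation of $Q=\sum i^\beta\theta_i^2$, $\beta\ge0$, in Gaussian white noise. One thresholding rule is shown to satisfy an oracle inequality with leading constant one and an explicit remainder. The oracle knows the signal up to shrinkage, signs and local rearrangement, but must keep its risk at zero small. Among estimators whose risk at zero is nearly parametric, the rule has the exact asymptotic minimax risk on every $\ell_p$ body, $0<p\le\infty$, whose smoothness lies strictly between the thresholds for consistent and for efficient estimation. Above the second threshold it is efficient. For $\int f^2$, the same optimality holds on Besov bodies.

*AMS subject classifications:* 62G05, 62G20, 62C20.

*Keywords and phrases:* Quadratic functionals, sharp adaptation, oracle inequality, Pearson's chi-square, sparsity.

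## 1 Introduction

An estimator of $\int f^2$ that is efficient for smooth $f$ must pay a logarithmic penalty when $f$ is rough. Johnstone (2001) attained the order of this penalty on Hölder classes by thresholding a non-central chi-square variable at each resolution level. For a single such variable he also showed that the factor $2\log d$ in his oracle inequality is sharp.

We seek the exact penalty for the whole problem, and ask whether one estimator can attain it on classes of very different shapes. Rates for $\int f^2$ are known on both dense and sparse classes (Cai and Low, 2006). To our knowledge, the published exact constants cover only $\ell_4$ bodies (Klemelä, 2006).

The answer is governed by the largest part of the signal's energy that can be hidden from a test of $\theta=0$. Section 2 constructs an estimator whose error is at most this hidden energy plus a remainder. It uses two devices. First, the squared observations are cut into *layers* that run across resolution levels. Each layer behaves like a non-central chi-square variable, and the layers suit sparse signals as well as dense ones. Second, Pearson's chi-square statistic decides which layers are kept.

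Section 3 shows that even an oracle loses the hidden energy. Section 4 deduces sharp adaptation for $\int f^2$ and $\int(D^lf)^2$, evaluates the constants, and discusses earlier work. Section 5 comments on the scope of the results. Three lemmas are proved in the Appendix.

## 2 Estimating a weighted norm of a Gaussian sequence

Let $y_i=\theta_i+z_i$, $i\ge1$, with $z_i$ independent standard Gaussian. Fix $\beta\ge0$, put $a_i=i^\beta$, and assume $Q=Q(\theta)=\sum a_i\theta_i^2<\infty$. Write $\|X\|=(E_\theta X^2)^{1/2}$, and let $e(\tilde Q,\theta)=\|\tilde Q-Q\|$ be the root mean squared error.

*Level* $j\ge0$ consists of the indices $2^j\le i<2^{j+1}$. In a sum over $i$, the letter $j$ always denotes the level of $i$. Cut level $j$ into $2^{w_j}$ equal *blocks* $B$ of consecutive indices, where
$$w_j=\lfloor\sqrt{\log(j+1)}\rfloor .$$
Thus $w_j\to\infty$, but $e^{cw_j}=j^{o(1)}$ for each $c$.

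There is one tuning parameter, an integer $m_0$, which is assumed to exceed a constant depending on $\beta$. The letter $c$ denotes constants depending only on $\beta$. Put
$$\sigma_m=2^{(\beta+1/2)m},\qquad \kappa=(2\beta+1)\log2,\qquad \lambda_m=\sqrt{2\kappa(m-m_0)}\quad(m\ge m_0),$$
so that $e^{-\lambda_m^2/2}=\sigma_{m_0}^2/\sigma_m^2$. Our estimator will have mean squared error at most $c\sigma_{m_0}^2$ at zero.

Let $H(\theta)$ be the set of sequences obtained from $\theta$ by permuting within blocks and multiplying the coordinates by numbers in $[-1,1]$. The *oracle risk* is
$$R(\theta)=\inf\Big\{\sup_{\vartheta\in H(\theta)}e(\tilde Q,\vartheta):\ E_0\tilde Q^2\le\sigma_{m_0}^2e^{\sqrt{m_0}}\Big\}.$$
The oracle may design a different estimator for each $\theta$, and is allowed a larger risk at zero than we use.

As in the theory of signal detection (Ingster and Suslina, 2003), we measure the visibility of a signal by
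$$\chi^2(\theta)=\sum_B\frac1{|B|}\sum_{i,i'\in B}(\cosh\theta_i\theta_{i'}-1).$$
To interpret this, let
$$f_B(y)=\frac1{|B|}\sum_{i\in B}\big(e^{-\theta_i^2/2}\cosh\theta_iy-1\big),\qquad \mu_B=\frac1{|B|}\sum_{i\in B}\theta_i^2 .$$
Then $1+f_B$ is the likelihood ratio of one observation whose mean is drawn from the block and given a random sign. The function $f_B$ increases with $|y|$, and
$$\chi^2(\theta)=\sum_B|B|\,E_0f_B^2,\qquad E_0f_B^2\ge\mu_B^2/2,\qquad f_B\ge-\mu_B/2. \tag{1}$$

For $J\ge m_0$ put $J'=\max(J-w_J,m_0)$. The *hidden energy* is
$$\omega_J(\theta,u)=\max\{Q(\vartheta):\ |\vartheta_i|\le|\theta_i|,\ \ \vartheta\text{ supported on levels }J'<j\le J,\ \ \chi(\vartheta)\le u\}.$$
By (1), Cauchy–Schwarz, and the inequality $\chi(\sqrt t\,\vartheta)\le t\chi(\vartheta)$ for $0\le t\le1$,
$$\omega_J(\theta,u)\le cu\sigma_J,\qquad \omega_J(\theta,u')\ge(u'/u)\,\omega_J(\theta,u)\quad(0\le u'<u). \tag{2}$$
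In particular $\omega_J$ is Lipschitz in $u$ with constant $c\sigma_J$.

### 2.1 Layers and their selection

Let $b=(2\kappa+1)(4\beta+2)$. For $m\ge m_0$ define thresholds
$$t_j=2\kappa(j-m_0)_++\sqrt{(j-m_0)_+},\qquad t_{j,m}=\min\{t_j,\ b(j-m)_+\},$$
and soft threshold estimators
$$U_m=\sum_ia_i\big[(y_i^2-t_{j,m})_+-E_0(y_i^2-t_{j,m})_+\big].$$
Thresholds that grow with the level in this way go back to Cai and Low (2005). The $m$th *layer* and its mean are
$$\Delta_m=U_m-U_{m-1},\qquad \xi_m=E_\theta\Delta_m,\qquad m>m_0 .$$
The variance due to large coordinates will be bounded using
$$W_J^2(\theta)=\sum_{i:\ \theta_i^2(1+t_j)>1}a_i^2(1+\theta_i^2)\exp\{-(\sqrt{t_{j,J}}-|\theta_i|)_+^2/4\}.$$

**Lemma 2.1** *(a) Each $\xi_m$ is non-negative, and for $m\ge m_0$*
$$Q-E_\theta U_m=\sum_{k>m}\xi_k\le\sum_ia_i\min(\theta_i^2,t_{j,m}).$$

*(b) The layer $\Delta_m$ increases with each $|y_i|$. It is a sum of independent terms, each with range at most $c2^{-m/4}\sigma_m$, and*
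$$\|\Delta_m-\xi_m\|\le c(\sigma_m+2^{-m/4}\xi_m). \tag{3}$$

*(c) For $J\ge m_0$, $\ \|U_J-E_\theta U_J\|\le c(\sigma_J+W_J(\theta))$.*

To decide on layer $m$, divide $[0,\infty)$ into $D=\lceil m^{1/8}\rceil$ intervals of equal probability for $|z_1|$. Let $N_{Bk}$ count the $i\in B$ for which $|y_i|$ falls in interval $k$. Form Pearson's statistic
$$X_m^2=\sum_B\sum_{k=1}^D\frac{(N_{Bk}-|B|/D)^2}{|B|/D},$$
summing over the blocks in the levels $|j-m|\le w_m$. The estimator is
$$\hat Q=U_{m_0}+\sum_{m>m_0}\Delta_m1_{K_m},\qquad K_m=\{X_m>\lambda_m+4m^{1/4}\}\cup\{\Delta_m>w_m\sqrt m\,\sigma_m\}. \tag{4}$$
The proof of Theorem 2.1 shows that the series converges.

Call layer $m$ *quiet* if
$$\xi_m\le\sqrt m\,\sigma_m\qquad\text{and}\qquad \sum_{i:\,|j-m|\le w_m}\min(\theta_i^2,1)\le m^{1/8}2^{m/2}. \tag{5}$$

**Lemma 2.2** *(a) If layer $m$ is quiet, then $P_\theta(K_m)\le\exp(-\lambda_m^2/2-\sqrt m)$.*

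*(b) Let $\theta^*$ be supported on levels $J'<j\le J$, with $\theta_i^{*2}\le\min(\theta_i^2,bw_J)$. If $\chi(\theta^*)\ge\lambda_J+J^{0.48}$, then $P_\theta(K_m^c)\le2J^{-1/2}$ for $J'<m\le J$.*

The reason is that $X_m^2$ has only $o(m)$ degrees of freedom. At significance levels exponentially small in $m$, it competes with the best test in every direction. A similar effect is known for Neyman's smooth tests (Inglot and Ledwina, 1996).

### 2.2 Oracle Inequalities

The remainder involves $W_J$ and the two quantities
$$T_J(\theta)=\sum_{i:\,j>J}a_i\min(\theta_i^2,t_{j,J'}),\qquad \eta_J=w_J2^{-w_J/2}\sqrt J\,\sigma_J .$$
The first is a truncated energy beyond level $J$. The second is of smaller order than $\sqrt J\sigma_J$, the usual cost of thresholding at level $J$. It dominates $J^\gamma\sigma_J$ for every $\gamma<1/2$.

**Theorem 2.1** *The estimator (4) satisfies $E_0\hat Q^2\le c\sigma_{m_0}^2$. For every $\theta$ with $Q(\theta)<\infty$ and every $J\ge m_0$,*
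$$\|\hat Q-Q-(U_J-E_\theta U_J)\|\le\omega_J(\theta,\lambda_J)+(1+cJ^{-1/10})T_J(\theta)+c\eta_J . \tag{6}$$
*Moreover,*
$$e(\hat Q,\theta)\le R(\theta)+\inf_{J\ge m_0}\big\{(1+cJ^{-1/10})T_J(\theta)+cW_J(\theta)+c\eta_J\big\}. \tag{7}$$

**Proof** The variable on the left of (6) equals
$$-\sum_{m_0<m\le J}\Delta_m1_{K_m^c}-\sum_{m>J}\xi_m1_{K_m^c}+\sum_{m>J}(\Delta_m-\xi_m)1_{K_m}. \tag{8}$$
Lemma 2.1(a) gives $\sum_{m>J}\xi_m\le T_J$.

*Noise in the high layers.* For a quiet layer, Lemma 2.1(b) and Bernstein's inequality bound the $L^m$ norm of $\Delta_m-\xi_m$ by $c\sqrt m\,\sigma_m$. Since $\lambda_m^2\le cm$, Hölder's inequality and Lemma 2.2(a) give
$$\|(\Delta_m-\xi_m)1_{K_m}\|\le c\sqrt m\,\sigma_mP(K_m)^{1/2-1/m}\le c\sqrt m\,e^{-\sqrt m/2}\sigma_{m_0}.$$
These terms sum to at most $c\sigma_{m_0}$. At $\theta=0$ all layers are quiet, so the first assertion follows from Lemma 2.1(c).

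For layers that are not quiet we use (3). Its second term sums over $m>J$ to at most $c2^{-J/4}T_J$. It remains to sum $\sigma_m$, and there are three cases.

- The layers with $m\le J+w_J+1$ contribute $J^{o(1)}\sigma_J$.
- Those violating the first condition in (5) contribute at most $J^{-1/2}T_J$.
- Each remaining layer has $m-w_m>J$ and violates the second condition, so
$$\sigma_m\le m^{-1/8}2^{\beta w_m}\sum_{i:\,|j-m|\le w_m}a_i\min(\theta_i^2,1).$$
Level $j$ occurs here for at most $cw_j$ values of $m$, and $t_{j,J'}\ge1$ for $j>J$. These layers therefore contribute at most $cJ^{-1/10}T_J$.

Hence the last sum in (8) has norm at most $c\eta_J+cJ^{-1/10}T_J$.

*Low layers.* Each $|y_i|$ increases stochastically with $|\theta_i|$. The negative part of $\Delta_m$ therefore has its largest norm at $\theta=0$, and
$$\|\Delta_m1_{K_m^c}\|\le w_m\sqrt m\,\sigma_mP(K_m^c)^{1/2}+c\sigma_m. \tag{9}$$
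The sum of (9) over $m_0<m\le J'$ is at most $cw_J\sqrt J\,\sigma_{J-w_J}\le c\eta_J$.

*Critical layers.* We must still bound
$$S=\sum_{J'<m\le J}\|\Delta_m1_{K_m^c}\|+\sum_{m>J}\xi_m .$$
Put $\theta_i^*=\min(|\theta_i|,\sqrt{t_{j,J'}})$ on levels $J'<j\le J$, and $\theta_i^*=0$ elsewhere.

If $\chi(\theta^*)\ge\lambda_J+J^{0.48}$, then Lemma 2.2(b) and (9) give $S\le J^{1/4+o(1)}\sigma_J+T_J$.

Otherwise (2) gives $Q(\theta^*)\le\omega_J(\theta,\lambda_J)+cJ^{0.48}\sigma_J$. By (3) and Lemma 2.1(a),
$$S\le(1+c2^{-J'/4})\sum_{m>J'}\xi_m+c\sigma_J\le(1+c2^{-J'/4})\big(Q(\theta^*)+T_J\big)+c\sigma_J .$$
Since $\omega_J(\theta,\lambda_J)\le c\sqrt J\sigma_J$, both cases yield (6).

Finally, (7) follows from (6), Lemma 2.1(c) and inequality (11) below. ∎

## 3 Lower Bounds

An estimator with small risk at zero must stay near zero under any prior that is hard to detect. This is the principle of the constrained risk inequality of Brown and Low (1996). To get the exact constant we use the typical size of the likelihood ratio in place of its second moment.

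**Proposition 3.1** *Let $J\ge m_0$ and $0\le u\le\sqrt{2\kappa J}$. If $E_0\tilde Q^2\le\sigma_J^2e^{-u^2/2}$, then for every $\theta$ with $Q(\theta)<\infty$,*
$$\sup_{\vartheta\in H(\theta)}e(\tilde Q,\vartheta)\ge\omega_J(\theta,u)-c\eta_J. \tag{10}$$
*Consequently*
$$R(\theta)\ge\omega_J(\theta,\lambda_J)-c\eta_J. \tag{11}$$

**Proof** By (2) we may assume that $v=u-J^{1/4}>0$. Let $\theta'\ge0$ attain $\omega_J(\theta,v)$. The diagonal terms of $\chi^2(\theta')$ show that $\theta_i'^2\le cJ$.

We first simplify $\theta'$. Delete the entries with $\theta_i'^2<2^{-J}$, and round the other squares down to integer powers of $1-1/J$. There are then at most $J^3$ pairs consisting of a block and a non-zero value in it. Delete each value that occurs fewer than $2^{J/4}$ times in its block. The resulting sequence $\theta''$ satisfies
$$\chi(\theta'')\le v,\qquad Q(\theta'')\ge\omega_J(\theta,u)-c\eta_J .$$

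Now draw the coordinates of $\vartheta$ independently. With probability $1/J$ put $\vartheta_i=0$. Otherwise choose an entry of $\theta''$ uniformly from the block of $i$ and give it a random sign.

A value occurring $n\ge2^{J/4}$ times in a block of $\theta''$ occurs in $|\vartheta|$ a binomial number of times, with mean $(1-1/J)n$. By Chebyshev's inequality, all these counts lie in their intervals $[(1-2/J)n,n]$, except with probability $J^52^{-J/4}\le J^{-1/2}$. The weights $a_i$ vary within a relevant block by a factor at most $1+c2^{-w_J}$. Outside the exceptional event, therefore,
$$\vartheta\in H(\theta),\qquad Q(\vartheta)\ge\omega_J(\theta,u)-c\eta_J. \tag{12}$$

Let $\bar P$ be the marginal law of the data. Its log likelihood ratio against $P_0$ is $\Lambda=\sum\log(1+x_i)$, where $x_i=(1-1/J)f_B(y_i)$ and $f_B$ is formed from $\theta''$. By (1), $\sum E_0x_i^2\le v^2$ and $x_i\ge-2^{-J/3}$. For $x\ge-\delta>-1$, with $\delta\geq 0$, we have
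$$(1+x)\log(1+x)-x\le\frac{x^2}{2(1-\delta)},\qquad(1+x)\log^2(1+x)\le x^2 .$$
So under $\bar P$ the variable $\Lambda$ has mean at most $v^2/2+1$ and variance at most $v^2$. With $\bar P$-probability at least $1-J^{-1/2}$,
$$\Lambda\le v^2/2+1+J^{1/4}v=u^2/2-\sqrt J/2+1 .$$
Markov's inequality gives $P_0(\tilde Q>\sigma_J)\le e^{-u^2/2}$. Changing measure, we obtain $\bar P(\tilde Q>\sigma_J)\le2J^{-1/2}$.

Thus (12) and $\tilde Q\le\sigma_J$ hold together with probability at least $1-3J^{-1/2}$. In view of (2), this proves (10).

For (11), take $u^2=\lambda_J^2-2\sqrt{m_0}$ and use (2), noting that $\lambda_J-u\le2J^{1/4}$. If this value of $u^2$ is negative, then $\omega_J(\theta,\lambda_J)\le c\eta_J$ and there is nothing to prove. ∎

## 4 Illustration: Sharp adaptation for $\int f^2$ and $\int(D^lf)^2$

Bickel and Ritov (1988) found the elbow in the rates for these functionals, and Donoho and Nussbaum (1990) determined the best quadratic estimators for known smoothness. Efromovich and Low (1996) established the logarithmic price of adaptation below the elbow. Other adaptive constructions were given by Gayraud and Tribouley (1999), Laurent and Massart (2000) and Johnstone (2001).

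The closest results are the following. For $\beta=0$, Cai and Low (2005, 2006) found the minimax and adaptive rates on $\ell_p$ and Besov bodies, including $p<2$, where quadratic estimators can fail. Klemelä (2006) studied adaptive constants on $\ell_p$ bodies using quadratic estimators. His upper and lower bounds agree at $p=4$ and are close for a range of $p>2$. Extremal problems of the kind below, with dense, moderately sparse and single-spike solutions, are familiar in detection (Ermakov, 1990; Ingster and Suslina, 2003).

We now observe $y_i=\theta_i+\epsilon z_i$ and let $\epsilon\to0$. With $\beta=0$ and any orthonormal basis, $Q=\int f^2$. With $\beta=2l$ and the cosine basis, $Q$ is a multiple of $\int(D^lf)^2$ under the usual boundary conditions.

Choose $m_0$ so that $\sigma_{m_0}\asymp\epsilon^{-1}/\log\epsilon^{-1}$. Apply (4) to $y/\epsilon$, multiply by $\epsilon^2$, and again call the result $\hat Q$. It depends only on $\epsilon$ and $\beta$.

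We compare it with all estimators satisfying
$$E_0\tilde Q^2\le\epsilon^{2-o(1)}. \tag{13}$$
This holds for $\hat Q$, and for any estimator that attains the parametric rate, even up to logarithms, on some class containing zero. Write $e(\tilde Q,\Theta)=\sup_\Theta e(\tilde Q,\theta)$. Call $\hat Q$ *sharp on* $\Theta$ if
$$\liminf_{\epsilon\to0}\ e(\tilde Q,\Theta)/e(\hat Q,\Theta)\ge1\qquad\text{for every }\tilde Q\text{ satisfying (13)}.$$
As in Tsybakov (1998), a better constant on even one class must then be paid for by a worse rate elsewhere.

For $0<p,q\le\infty$ and $C>0$, the $\ell_p$ and Besov bodies are
$$L(p,s,C)=\{\theta:\|(i^s\theta_i)_i\|_{\ell_p}\le C\},\qquad \mathcal B(p,q,s,C)=\{\theta:\|(2^{js}\|\theta_{[j]}\|_{\ell_p})_j\|_{\ell_q}\le C\}.$$
Here $\theta_{[j]}$ is level $j$ of $\theta$, and the usual smoothness index is $\alpha=s-1/2+1/p$. Put
$$\bar p=\min(p,2),\qquad\bar s=s-(1/2-1/p)_+,\qquad s_0=\beta+\tfrac12(1-1/\bar p)_+ .$$
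Both bodies lie in $\mathcal B(p,\infty,s,C)\subset\mathcal B(\bar p,\infty,\bar s,C)$. We assume $\bar s>\beta/2$. The elbow is at $\bar s=s_0$.

For $\beta/\bar p<\bar s<s_0$, define
$$\rho=\frac{\bar p(2\beta+1)}{2\bar p\bar s+1},\qquad\lambda^2=4(\rho-1)\log\epsilon^{-1},\qquad r_\epsilon=\epsilon^2(C/\epsilon)^\rho\lambda^{1-\rho/\bar p}.$$
In this range $\rho>\max(1,\beta/\bar s)$. If $p\ge2$, let
$$\Gamma=\sup\Big\{\int_0^\infty x^\beta h(x)\,dx:\ h\ge0,\ \int_0^\infty h^2\le2,\ \|x^{2s}h\|_{L^{p/2}}\le1\Big\}. \tag{14}$$
This is finite by Hölder's inequality. If $p<2$, let
$$g(x)=\sup_{z>0}\frac{z^2-xz^p}{\sqrt{\cosh z^2-1}},\qquad G^2=\int_0^\infty x^{2\beta}g(x^{ps-\beta})^2dx,\qquad\gamma=\frac{\beta+1/2}{ps-\beta},$$
and
$$\Gamma=\min_{\tau>0}(\tau+G\tau^{-\gamma})=(1+\gamma)\gamma^{-\gamma/(1+\gamma)}G^{1/(1+\gamma)}. \tag{15}$$
The function $g$ is bounded, continuous and decreasing, and it decays faster than any power.

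**Theorem 4.1** *Fix $\beta\ge0$, $0<p\le\infty$, $C>0$ and $s$ with $\bar s>\beta/2$.*

*(i) If $\bar s>s_0$, then uniformly on $\mathcal B(p,\infty,s,C)$,*
$$E(\hat Q-Q)^2=4\epsilon^2\sum a_i^2\theta_i^2+o(\epsilon^2).$$

*(ii) Let $\beta/\bar p<\bar s<s_0$. For every $\tilde Q$ satisfying (13), uniformly in $\theta\in\mathcal B(p,\infty,s,C)$,*
$$e(\hat Q,\theta)\le(1+o(1))\,e(\tilde Q,H(\theta))+o(r_\epsilon). \tag{16}$$
*The estimator $\hat Q$ is sharp on $\mathcal B(p,q,s,C)$ for every $q$. It is also sharp on $L(p,s,C)$, and*
$$e(\hat Q,L(p,s,C))\sim\Gamma r_\epsilon .$$

*(iii) If $\bar s\le\beta/\bar p$ and $\bar s<s_0$, then $\hat Q$ is sharp on $L(p,s,C)$, and*
$$e(\hat Q,L(p,s,C))\sim C^{\beta/s}(\epsilon^2t)^{1-\beta/(2s)},\qquad t=2\Big(\frac{2\beta+1}s-2\Big)\log\epsilon^{-1}.$$

**Remark.** For $\int f^2$, case (iii) is empty. If in addition $p\ge2$ and $0<\alpha<1/4$, then
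$$r_\epsilon=C^{2/(4\alpha+1)}\Big(\frac{4(1-4\alpha)}{1+4\alpha}\,\epsilon^4\log\epsilon^{-1}\Big)^{2\alpha/(4\alpha+1)}.$$
The extremals in (14) are rescalings of $(1-x^{2\alpha})_+$ for Sobolev ellipsoids ($p=2$) and of $\min(1,x^{-2\alpha-1})$ for hyperrectangles ($p=\infty$). They give, respectively,
$$\Gamma=\Big(\frac{(4\alpha+1)^{2\alpha+1}}{(2\alpha+1)^{2\alpha}}\Big)^{1/(4\alpha+1)},\qquad\Gamma=\frac{2\alpha+1}{2\alpha}\Big(\frac{4\alpha+1}{2\alpha+1}\Big)^{2\alpha/(4\alpha+1)}.$$

**Proof** Return to unit noise. The radius becomes $A=C/\epsilon$, and (13) becomes $E_0\tilde Q^2\le A^{2+o(1)}$. Constants may now depend on the body. On all the bodies considered,
$$\|\theta_{[j]}\|_{\ell_2}\le\|\theta_{[j]}\|_{\ell_{\bar p}}\le A2^{-\bar sj}. \tag{17}$$
Define $j_*$ by $2^{\bar sj_*}=A$. By (17), the indices contributing to $W_J$ have $j\le(1+o(1))j_*$. They also satisfy $1+\theta_i^2\le(2+t_j)\theta_i^2$. Hence
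$$W_J^2\le c\sum_{j\le(1+o(1))j_*}(1+j)A^22^{2(\beta-\bar s)j}=A^{2\max(1,\beta/\bar s)+o(1)}. \tag{18}$$

*The efficient case.* Take $J=m_0$, so that $\omega_J=0$ and $\eta_J=o(A)$. Put $p'=\max(\bar p,1)$. The inequality $\min(\theta_i^2,t_j)\le t_j^{1-p'/2}|\theta_i|^{p'}$ gives
$$T_{m_0}\le c\sum_{j>m_0}jA^{p'}2^{(\beta-p'\bar s)j}=o(A),$$
because $2^{m_0}=A^{1/(\beta+1/2)+o(1)}$ and $\bar s>s_0$.

The levels $j\le m_0$ contribute $\sum a_i^2(2+4\theta_i^2)$ to $\operatorname{Var}U_{m_0}$. By the proof of Lemma 2.1(c), the other levels contribute at most
$$c\sigma_{m_0}^2+c\sum_{i:\,j>m_0}(2+t_j)a_i^2\theta_i^2 .$$
This is $o(A^2)$ since $\bar s>\beta$. Part (i) now follows from (6).

*The oracle comparison in (ii).* Define $N$ by $\lambda N^{\bar p\bar s+1/2}=A^{\bar p}$, and put $r=\lambda N^{\beta+1/2}=r_\epsilon/\epsilon^2$. Let
$$J_*=\lfloor\log_2N\rfloor,\qquad J=J_*+\lfloor w_{J_*}/(4\beta+2)\rfloor .$$
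Then $\lambda_J\sim\lambda$ and $\eta_J=o(r)$, while $J-J_*$ and $J_*-J'$ both tend to infinity. By (18), $W_J=o(r)$. By (17),
$$T_J\le cr\sum_{j>J}(j-J+w_J)2^{-(\bar p\bar s-\beta)(j-J_*)}=o(r).$$
An estimator satisfying (13) meets the hypothesis of Proposition 3.1 with some $u\sim\lambda$. So (2), (6), (10) and Lemma 2.1(c) give, uniformly under (17),
$$e(\hat Q,\theta)\le(1+o(1))\,\omega_J(\theta,\lambda)+o(r),\qquad e(\tilde Q,H(\theta))\ge(1-o(1))\,\omega_J(\theta,\lambda)-o(r). \tag{19}$$
This proves (16).

A Besov body contains $H(\theta)$ whenever it contains $\theta$. For sharpness it therefore suffices to find a member with $\omega_J(\theta,\lambda)\ge r/c$. Use level $J_*$ only, and fix a small $\delta>0$. If $p\ge2$, put $\theta_i^2=\delta\lambda2^{-J_*/2}$. If $p<2$, put $\lfloor\delta\lambda2^{-J_*/2}|B|\rfloor$ unit entries in each block.

*The constant in (ii).* Let $i_B$ be the first index of $B$, and $x_B=i_B/N$. On levels $J'<j\le J$ we have $i/i_B\to1$ uniformly for $i\in B$. Permutations within these blocks thus change the norm defining $L(p,s,A)$ by a factor $1+o(1)$. By (19), it suffices to show that
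$$\max\{Q(\theta):\ \theta\in L(p,s,A)\text{ supported on these levels},\ \chi(\theta)\le\lambda\}\sim\Gamma r. \tag{20}$$

Let $p\ge2$. Given a feasible $\theta$, put $h=\sqrt N\mu_B/\lambda$ on $[x_B,x_B+|B|/N)$. Then $\int h^2\le2$ by (1), and $\|x^{2s}h\|_{L^{p/2}}\le1+o(1)$ by Jensen's inequality. Since $Q(\theta)=(1+o(1))\,r\int x^\beta h$, the upper bound follows.

Conversely, truncation and local averaging give a nearly optimal step function $h$ in (14), compactly supported in $(0,\infty)$, with both constraints strict. Put $\theta_i^2=\lambda N^{-1/2}h(x_B)$ on $B$. These entries tend to zero, so $\chi^2(\theta)\sim\lambda^2\int h^2/2$. Thus $\theta$ is eventually feasible, and $Q(\theta)\sim r\int x^\beta h$.

Now let $p<2$ and $\tau>0$. Apply Lemma 6.1 in each block with $x=\tau x_B^{ps-\beta}$, and then Cauchy–Schwarz. For feasible $\theta$,
$$\sum_Bi_B^\beta\sum_{i\in B}\theta_i^2\le\tau N^{\beta-ps}A^p+\lambda\Big(\sum_B|B|\,i_B^{2\beta}g(\tau x_B^{ps-\beta})^2\Big)^{1/2}=r\big(\tau+G\tau^{-\gamma}+o(1)\big).$$
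This gives the upper bound in (20).

For the converse, let $\tau$ be the minimizer in (15). Let $z(x)$ be the largest maximizer in the definition of $g(\tau x^{ps-\beta})$, and put
$$h(x)=\frac{x^\beta g(\tau x^{ps-\beta})}{G\tau^{-\gamma}\sqrt{\cosh z(x)^2-1}} .$$
Then $\int h^2(\cosh z^2-1)=1$. By Cauchy–Schwarz,
$$\int h\,(x^\beta z^2-\tau'x^{ps}z^p)\,dx\le G\tau'^{-\gamma}\qquad(\tau'>0),$$
with equality at $\tau'=\tau$. The left side is therefore the tangent to the right side at $\tau$, where the slope is $-1$. It follows that
$$\int x^{ps}hz^p=1,\qquad\int x^\beta hz^2=\Gamma .$$
Approximate $h$ and $z$ by step functions compactly supported in $(0,\infty)$, and shrink $h$ slightly. In block $B$ put $\lfloor\lambda N^{-1/2}h(x_B)|B|\rfloor$ entries equal to $z(x_B)$, and zeros elsewhere. The quantities $\chi^2(\theta)/\lambda^2$, $\sum i^{ps}|\theta_i|^p/A^p$ and $Q(\theta)/r$ converge to the three corresponding integrals. This proves (20).

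*Upper bound in (iii).* Here $p<2$ and $\beta/2<s<\beta$. Put $r=A^{\beta/s}t^{1-\beta/(2s)}$ and take $J=m_0$. Then $\omega_J=0$, $\eta_J=o(r)$ and $2\kappa(j_*-m_0)\sim t$.

Fix a small $\delta>0$. By (17), the levels above $(1+\delta)j_*$ contribute $o(r)$ to $T_J$. On the other levels $t_j\le(1+c\delta)t$. Since $\beta/s\ge p$,
$$\sum a_i\min(\theta_i^2,t)\le t^{1-\beta/(2s)}\sum(i^s|\theta_i|)^{\beta/s}\le r .$$
Thus $T_J\le(1+o(1))r$.

As in (18), the levels below $(1-\delta)j_*$ contribute $o(r^2)$ to $W_J^2$. On the higher levels $t_j\ge j_*/c$. There the entries with $\theta_i^2\le t_j/4$ carry an extra factor $e^{-t_j/16}$, which is at most a negative power of $A$, so they too contribute $o(r^2)$. The remaining entries lie on levels with $2^{sj}\le cA/\sqrt{j_*}$. They contribute at most
$$cA^2(A/\sqrt{j_*})^{2(\beta-s)/s}\le cr^2/j_* .$$
Hence $W_J=o(r)$, and (6) with Lemma 2.1(c) gives the upper bound.

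*Lower bound in (iii).* Let $z^2=(1-\delta)t$ and $N=\lfloor(A/z)^{1/s}\rfloor$. Place one entry of size $z$ uniformly at random among the $k$ indices in $((1-\delta)N,N]$. Each such signal belongs to $L(p,s,A)$.

The likelihood ratio against zero is $k^{-1}\sum e^{zy_i-z^2/2}$. Under the prior, the term at the chosen index is $k^{-1}e^{z^2/2+O_P(z)}$, and the other terms have total mean at most one. So with probability tending to one the ratio is at most $A^{o(1)}\max(1,e^{z^2/2}/N)$.

On the other hand, $P_0(\tilde Q>N^\beta)\le A^{2+o(1)}N^{-2\beta}$. The product of these two bounds tends to zero, because $s<\beta$ and $e^{t/2}=N^{2\beta+1}A^{-2+o(1)}$. Therefore, with probability tending to one under the prior, the error is at least
$$N^\beta\big((1-\delta)^\beta z^2-1\big)\ge(1-c\delta-o(1))\,r .$$
Let $\delta\to0$. ∎

## 5 Remarks on the scope of the bounds

Expanding the hyperbolic cosine gives
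$$\chi^2(\theta)=\sum_B\sum_{k\ge1}\frac{\big(\sum_{i\in B}\theta_i^{2k}\big)^2}{(2k)!\,|B|}.$$
The term $k=1$ is $\xi^2/2d$, the squared standardized non-centrality of the block's $\chi_d^2(\xi)$ statistic. For $p\ge2$ only this term survives at the least favorable signals. For $p<2$, in case (ii), these signals consist of rare entries of the size of the noise, and every term contributes. This is why the selection rule uses a histogram and not only a sum of squares.

Inequality (7) holds for every signal with $Q(\theta)<\infty$, but its remainder need not be negligible. In case (iii), for example, $T_J$ is the main term. We make no claim at the elbow $\bar s=s_0$, or for Besov bodies in case (iii). The tuning sequences were chosen to keep the proofs short, and our error terms decay slowly.

## 6 Appendix

**Proof of Lemma 2.1** We use repeatedly that $|y_i|$ increases stochastically with $|\theta_i|$, and that $P(|z_1|>x)\le e^{-x^2/2}$.

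(a) Write $y_i^2=(y_i^2-t)_++\min(y_i^2,t)$. Both terms increase with $|y_i|$. On passing from $0$ to $\theta_i$, their means therefore increase, by amounts that sum to $\theta_i^2$. The second amount is also at most $t$. Hence
$$0\le Q-E_\theta U_m\le\sum a_i\min(\theta_i^2,t_{j,m}),$$
and the right side tends to zero as $m\to\infty$. The series for $U_m$ converges absolutely almost surely, since $Q<\infty$ and $\sum_j2^{(\beta+1)j}e^{-t_{j,m}/2}<\infty$. Non-negativity of $\xi_m$ follows from the monotonicity in (b).

(b) We have $\Delta_m=\sum(V_i-E_0V_i)$, where
$$V_i=a_i\min\{(y_i^2-t_{j,m})_+,\ t_{j,m-1}-t_{j,m}\}.$$
This increases with $|y_i|$ and lies in $[0,ba_i]$. It vanishes unless $j\ge m$ and $t_{j,m}=b(j-m)<t_j\le(2\kappa+1)j$. In that case $(4\beta+1)(j-m)<m$. So $V_i\le M$, where $M=c2^{-m/4}\sigma_m$.

Since $b>2\kappa$,
$$\sum E_0V_i^2\le c\sum_{j\ge m}\sigma_j^2e^{-b(j-m)/2}\le c\sigma_m^2 .$$
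The variable $2MV_i-V_i^2$ also increases with $|y_i|$. Hence $\sum E_\theta V_i^2\le c\sigma_m^2+2M\xi_m$, which implies (3).

(c) Let $t=t_{j,J}$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}(y_i^2-t)_+\le4E\,y_i^21\{y_i^2>t\}.$$
If $\theta_i^2(1+t_j)\le1$, then $y_i^2>t$ implies $z_i^2\ge t-2$, and the right side is at most $c(1+t)e^{-t/2}$. These coordinates contribute at most
$$c\sum_j\sigma_j^2(1+t_{j,J})e^{-t_{j,J}/2}\le c(\sigma_{m_0}^2+\sigma_J^2),$$
as one sees by treating the two terms in the minimum defining $t_{j,J}$ separately. For the other coordinates, Cauchy–Schwarz gives the bound $c(1+\theta_i^2)\exp\{-(\sqrt t-|\theta_i|)_+^2/4\}$. ∎

**Proof of Lemma 2.2** Consider arrays $\phi=(\phi_B)$ indexed by the blocks used in $X_m$. Each $\phi_B$ is constant on the $D$ intervals and has null mean zero. With the norm $|\phi|^2=\sum_B|B|E_0\phi_B^2$,
$$X_m=\sup_{|\phi|=1}S_\phi,\qquad S_\phi=\sum_B\sum_{i\in B}\phi_B(|y_i|).$$
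This space has dimension at most $m^{1/6}$. Its unit vectors satisfy $|\phi_B(y)|\le\sqrt{D/|B|}\le M$, where now $M=m^{1/12}2^{-m/2}$.

The likelihood ratio of $|y_i|$ is at least $1-\theta_i^2/2$. So its law is within total variation distance $\min(\theta_i^2,1)$ of the null law. Writing $\Sigma$ for the sum in (5), we get for $|\phi|=1$
$$|E_\theta S_\phi|\le2M\Sigma,\qquad\operatorname{Var}_\theta S_\phi\le1+M^2\Sigma. \tag{21}$$

(a) For a quiet layer, the two bounds in (21) are at most $m^{1/4}$ and $1+2^{-m/3}$. Take a $1/m$-net of the unit sphere with at most $\exp(m^{1/5})$ points. If $X_m>\lambda_m+4m^{1/4}$, some point of the net has $S_\phi-ES_\phi>\lambda_m+2m^{1/4}$. By Bernstein's inequality, the probability of this is at most
$$\exp\{m^{1/5}+1-(\lambda_m+2m^{1/4})^2/2\}\le\tfrac12\exp(-\lambda_m^2/2-\sqrt m).$$
Bernstein's inequality and Lemma 2.1(b) also give
$$P(\Delta_m>w_m\sqrt m\,\sigma_m)\le\exp\{-(w_m-1)^2m/c\}.$$
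This satisfies the same bound, since $w_m\to\infty$.

(b) Shrink $\theta^*$ so that $\chi(\theta^*)=\lambda_J+J^{0.48}$, and form $f_B$ and $\mu_B$ from it. Let $\Pi$ denote null conditional expectation given the interval containing $|y|$. In this proof $\|\cdot\|_q$ is the $L^q$ norm under the null.

Expand $f_B$ in Hermite polynomials and use the hypercontractive bound $\|He_{2k}\|_4\le3^k\sqrt{(2k)!}$. Together with (1), this gives
$$\|f_B\|_4\le3e^{3bw_J}\mu_B\le J^{o(1)}\|f_B\|_2 .$$
A monotone function of $|y|$ with values in $[-a,a]$ is within $2a/\sqrt D$ of its projection in $L^2$. Clipping $f_B$ at $\pm a$ changes it by at most $\|f_B\|_4^2/a$ in $L^2$. Taking $a=D^{1/4}\|f_B\|_4$, we find
$$\|f_B-\Pi f_B\|_2\le3D^{-1/4}\|f_B\|_4\le J^{-1/40}\|f_B\|_2 .$$

All the levels $J'<j\le J$ are used in $X_m$. Let $\phi$ be the array $(\Pi f_B)$, normalized to length one. Then
$$E_{\theta^*}S_\phi=|(\Pi f_B)|\ge(1-J^{-1/40})\chi(\theta^*)\ge\lambda_J+5J^{1/4}.$$
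By (1), $\sum\theta_i^{*2}\le c\sqrt J\,2^{J/2}$, so (21) gives $\operatorname{Var}_{\theta^*}S_\phi\le2$. Each $\phi_B$ is increasing. Stochastic monotonicity and Chebyshev's inequality therefore yield
$$P_\theta(K_m^c)\le P_{\theta^*}(S_\phi\le\lambda_J+4J^{1/4})\le2J^{-1/2}.\qquad∎$$

The last lemma expresses the optimality of symmetric three-point priors, a phenomenon studied by Ingster and Suslina (2003). We include a direct proof.

**Lemma 6.1** *For $0<p<2$, $x>0$ and $z_1,\dots,z_n\ge0$,*
$$\sum_i(z_i^2-xz_i^p)\le g(x)\Big(\sum_{i,i'}(\cosh z_iz_{i'}-1)\Big)^{1/2}.$$

**Proof** Let $k(z,z')=\cosh zz'-1$, and let $z_0>0$ attain $g(x)$. The function $g(x)\sqrt{k(z,z)}-z^2+xz^p$ is non-negative and vanishes at $z_0$. It has the same value and derivative there as
$$F(z)=g(x)\,k(z,z_0)/\sqrt{k(z_0,z_0)}-z^2+xz^p .$$
Now $F(z)/z^2$ is the sum of a constant, the term $xz^{p-2}$, and even powers of $z$ with positive coefficients. It is therefore convex on $(0,\infty)$. It vanishes at $z_0$ together with its derivative, so $F\ge0$. Sum the inequalities $F(z_i)\ge0$ and apply Cauchy–Schwarz for the positive semidefinite kernel $k$. ∎
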